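\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{ASYMPTOTICALLY OPTIMAL SENSING IN THREE OR MORE DIMENSIONS WITH A SMALL FRACTION OF ACTIVE SENSORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M\times N$ real matrices with unit columns that maximize the least singular value of their worst $K$-column submatrix. For every $M\ge3$ we prove that this value is at most
\[
\Bigl(1+C\frac KN\Bigr)\sqrt{\frac{\pi}{12}}\;\frac{\Gamma(\frac{M-1}2)}{\Gamma(\frac M2)}\;\frac{K^{3/2}}{N},
\]
where $C$ is an absolute constant. Independent uniform columns attain the bound asymptotically when $K/N\to0$ and $K/(M\log(N/K))\to\infty$. This determines the optimum in that range, with its sharp constant, whether $M$ is fixed or grows. For $M=3$ the optimum is asymptotic to $K^{3/2}/(\sqrt3N)$. The bound is false for $M=2$, where Achanta, Xu and Dasgupta found that repeating directions beats spreading them uniformly. In the range above, that advantage therefore exists only in the plane.
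\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $N$ sensors observe an $M$-dimensional signal, and that only $K$ of them work at a time. The others may be asleep to save energy, or they may have been destroyed. Achanta, Xu and Dasgupta \cite{AXD,ADX} asked for the design that performs best against the worst active set. They solved the case $M=2$, $K=3$. For large $N$ their optimal design groups the sensing directions in pairs, and it is better than the uniform design by a constant factor. They hoped that this case would shed light on larger $K$ and $M$.

We ask whether any design can gain such a factor in higher dimensions. When the active fraction $K/N$ tends to zero and $K$ is large compared with $M\log(N/K)$, we prove that none can, for any $M\ge3$. We first state what this means in the two applications of \cite{AXD}.

\subsection{Signal Estimation}

Let the unit columns of $A\in\mR^{M\times N}$ be the sensing directions. An active set $S$ reports $A_S^Tx$ plus noise, and least squares amplifies the noise by up to $1/\sigma_{\min}(A_S)$. Our results give, in the range above, the least worst-case amplification that any design can achieve.

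The same quantity appears in the theory of frames with erasures. Optimal frames for few erasures are studied in \cite{HP,BP}. For many erasures, Fickus and Mixon \cite{FM} gave constructions and a limitation based on averaging over the sphere, and Wang \cite{Wang} showed that Gaussian frames withstand any fixed erasure rate below one. Group constructions are analyzed in \cite{FJMP}. Direct averaging gives an upper bound of the right order, but it is too large by a factor $\sqrt3$ (see Section~\ref{sec:formulation}). We know of no earlier bound with the sharp constant in any fixed dimension $M\ge3$.

\subsection{Source Monitoring in Space}

Consider sensors that measure received signal strength from the least safe distance to a source, as in \cite{AXD}, but now in $\mR^3$. If $a_i$ is the direction of sensor $i$ from the source, the Fisher information of the active sensors is a fixed multiple of $A_SA_S^T$. In the plane it pays to put several sensors on one line through the source. In space, and in the range above, we show that an asymptotically optimal placement must be uniformly distributed as a set of lines. It also cannot put a positive fraction of its sensors in aligned groups of size comparable to $K$.

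Section~\ref{sec:formulation} fixes the notation. Section~\ref{sec:derivation} derives an inequality involving pairs of columns, which is the main step. Section~\ref{sec:optimal} contains the theorems, and Section~\ref{sec:values} evaluates the constants.

\section{Problem Formulation}\label{sec:formulation}

Let $M\le K\le N$, and let $A=[a_1,\dots,a_N]$ have unit columns in $\mR^M$. The design problem of \cite{AXD} is to maximize
\begin{equation}\label{eq:sigma}
\sigma(A)=\min_{|S|=K}\sigma_{\min}(A_S)
=\min_{\|x\|=1}\ \min_{|S|=K}\Bigl(\sum_{i\in S}\langle x,a_i\rangle^2\Bigr)^{1/2}.
\end{equation}
Write $\sigma^*(M,N,K)$ for the maximum.

If $x$ is uniform on the unit sphere and $\|a\|=1$, then $\langle x,a\rangle$ has density $c_M(1-t^2)^{(M-3)/2}$ on $(-1,1)$. This constant and our benchmark value are
\begin{equation}\label{eq:sigma0}
c_M=\frac{\Gamma(\frac M2)}{\sqrt\pi\,\Gamma(\frac{M-1}2)},\qquad
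\sigma_0=\frac{K^{3/2}}{2\sqrt3\,c_M\,N}.
\end{equation}
The sequence $c_M$ increases, so for $M\ge3$
\begin{equation}\label{eq:cM}
\frac{M-2}{2\pi}=c_{M-1}c_M\le c_M^2\le c_Mc_{M+1}=\frac{M-1}{2\pi}.
\end{equation}
Constants implied by $O(\cdot)$ are absolute.

On average over $x$, a slab $\{a:|\langle x,a\rangle|\le t\}$ of measure $K/N$ contains $K$ columns. This gives $\sigma(A)\le(\sqrt3+o(1))\sigma_0$ as $K/N\to0$. To do better one would like to average the sum of the $K$ smallest $\langle x,a_i\rangle^2$. But that sum is a convex function of the distribution of the columns, so Jensen's inequality points the wrong way. The obstacle is real, since $\sigma_0$ is exceeded by a constant factor when $M=2$.

\section{Derivation of a Two-Column Inequality for $M\ge3$}\label{sec:derivation}

We replace the condition on the $K$ smallest measurements by a quadratic inequality, whose average over $x$ depends only on the angles between pairs of columns. As in linear programming bounds for spherical codes \cite{DGS}, the work lies in finding a suitable kernel.

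Put $r_0=1/\sqrt3$. For $r_0\le r<1$ and $0<w\le1$, define even functions of $u\in\mR$ by
\begin{align*}
p(u)&=\tfrac32(1-u^2)_+,\qquad q(u)=\tfrac{3\sqrt3}2(1-3u^2)_+,\qquad d=\one_{|u|\le1}-p,\\
f_r&=3(1-r^2)\,d+(1-r)\,q-\one_{r<|u|\le1},\\
g_w&=w\,q-\one_{1<|u|\le1+w}.
\end{align*}
All of them vanish outside $[-2,2]$. The functions $p,q$ have integral $2$, and $d,f_r,g_w$ have integral $0$. Let
\[
\varphi(w)=\frac{3w}{1+2w},\qquad m(w)=\frac{\varphi(w)\varphi'(w)}{6w^2}=\frac3{2w(1+2w)^3},
\]
and note that
\begin{equation}\label{eq:mmoments}
\int_0^1 w\,m(w)\,dw=\frac13,\qquad \int_0^1w^2m(w)\,dw=\frac1{12}.
\end{equation}
The kernel is
\begin{multline}\label{eq:Phi}
\Phi(u,v)=q(u)p(v)-3d(u)d(v)\\
-\int_{r_0}^1\frac{3r}{1-r^2}f_r(u)f_r(v)\,dr-\int_0^1m(w)g_w(u)g_w(v)\,dw .
\end{multline}
It is finite except when $|u|=|v|=1$, where it equals $-\infty$.

\subsection{A Fixed Signal Direction}

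\begin{lemma}\label{lem:pointwise}
Let $u_1,\dots,u_N\in\mR$, and suppose that the $K$ smallest of the $u_i^2$ have sum at least $K/3$. Then
\[
\frac1{K^2}\sum_{i,j}\Phi(u_i,u_j)\le\frac1K\sum_iq(u_i).
\]
\end{lemma}

\begin{proof}
Write $[f]=K^{-1}\sum_if(u_i)$. Put $P=[p]$, $Q=[q]$, $Z=P-1$, and
\[
J_-=\int_{r_0}^1\frac{3r}{1-r^2}[f_r]^2dr,\qquad J_+=\int_0^1m(w)[g_w]^2dw .
\]
We must show that
\begin{equation}\label{eq:goal}
QZ\le3[d]^2+J_-+J_+ .
\end{equation}
We may assume $Q>0$, $Z>0$ and $J_-<\infty$.

Let $V(r)=K^{-1}\#\{i:|u_i|\le r\}$. Since $2\int_0^rsV(s)\,ds=[(r^2-u^2)_+]$,
\[
P=3\int_0^1sV(s)\,ds,\qquad Q=9\sqrt3\int_0^{r_0}sV(s)\,ds .
\]
Let $R$ be the $K$-th smallest of the $|u_i|$. The hypothesis says that
\begin{equation}\label{eq:feasible}
6\int_0^RsV(s)\,ds\le3R^2-1 .
\end{equation}
Thus $Q>0$ forces $R>r_0$, and $Z>0$ forces $R\ne1$.

\medskip\noindent\emph{Case $r_0<R<1$.}
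Put $D(r)=V(r)-P+(1-r)Q$. Then $D(r)=[f_r]+(3r^2-2)[d]$, and
\[
6\int_r^1sD(s)\,ds=(3r^2-1)P+(1-r)^2(2r+1)Q-6\int_0^rsV(s)\,ds .
\]
The right side vanishes at $r=r_0$. At $r=R$, by \eqref{eq:feasible}, it is at least $(3R^2-1)Z+(1-R)^2(2R+1)Q$. Hence $I=\int_R^1sD(s)\,ds$ satisfies
\begin{equation}\label{eq:Ilower}
9I^2\ge(3R^2-1)(1-R)^2(2R+1)\,QZ .
\end{equation}

Next, $\int_r^1s(3s^2-2)\,ds=\frac14(1-r^2)(3r^2-1)$ also vanishes at $r_0$. Therefore $\int_{r_0}^1r[f_r]\,dr=0$. With $z=R^2$ and $\lambda=\frac94(1-z)^2$, it follows that
\[
I=\tfrac14(1-z)(3z-1)[d]+\int_{r_0}^1(\one_{r>R}-\lambda)\,r[f_r]\,dr .
\]
The measure $\frac13r(1-r^2)\,dr$ gives mass $1/27$ to $[r_0,1]$ and mass $\lambda/27$ to $[R,1]$. So
\[
\int_{r_0}^1(\one_{r>R}-\lambda)^2\,\frac{r(1-r^2)}3\,dr=\frac{\lambda(1-\lambda)}{27}=\frac{(1-z)^2(3z-1)(5-3z)}{48}.
\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
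I^2&\le\frac{(1-z)^2(3z-1)}{48}\bigl((3z-1)+(5-3z)\bigr)\bigl(3[d]^2+J_-\bigr)\\
&=\frac{(1-z)^2(3z-1)}{12}\bigl(3[d]^2+J_-\bigr).
\end{align*}
Together with \eqref{eq:Ilower} this yields
\[
QZ\le\frac{3(1+R)^2}{4(2R+1)}\bigl(3[d]^2+J_-\bigr).
\]
The fraction is at most $1$, because $3(1+R)^2-4(2R+1)=(3R+1)(R-1)$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case $R>1$.}
Put $\Delta=P-V(1)=-[d]$ and $\alpha(w)=V(1+w)-V(1)$. The function $\alpha$ is nonnegative and nondecreasing, and $[g_w]=wQ-\alpha(w)$. By \eqref{eq:feasible},
\[
(3R^2-1)Z\le6\int_1^Rs\,(P-V(s))\,ds .
\]
Thus $Z\le\int(\Delta-\alpha)_+\,d\tau$, where $\tau$ has density $6(1+w)/(3R^2-1)$ on $[0,R-1]$. For $w$ in this interval,
\[
\tau[0,w]\le\frac{3w(2+w)}{2+6w+3w^2}\le\min\{\varphi(w),1\}.
\]
The right side is the distribution function of $\varphi'(w)\,dw$ on $[0,1]$. Since $(\Delta-\alpha)_+$ is nonnegative and nonincreasing,
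\[
Z\le\int_0^1(\Delta-\alpha)_+\,\varphi'\,dw=\Delta\varphi(b)-\int_0^b\alpha\varphi'\,dw
\]
for some $b\in[0,1]$. The definition of $m$ gives $\int_0^bw^2m\,dw=\varphi(b)^2/12$ and $2wm\le\varphi'$. Therefore
\begin{align*}
QZ&\le3\Delta^2+\frac{Q^2\varphi(b)^2}{12}-Q\int_0^b\alpha\varphi'\,dw\\
&\le3\Delta^2+\int_0^bm\,(w^2Q^2-2wQ\alpha)\,dw\ \le\ 3[d]^2+J_+ .\qedhere
\end{align*}
\end{proof}

\subsection{Averaging over a Circle}

When $M\ge3$, the signal can rotate about one column without changing that column's measurement. The measurement of a nearby column then oscillates like a cosine. We show that $\Phi$ has positive average under every such oscillation. Let $\vartheta$ be uniform on $[0,2\pi]$, and put
\[
\kappa(T)=\frac12\,\E\int_\mR\Phi(u,u+2T\cos\vartheta)\,du .
\]

\begin{lemma}\label{lem:circle}
For all $T\ge0$ we have $\kappa(T)\ge\dfrac1{50(1+T)}$.
\end{lemma}

\begin{proof}
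Let $W=2T\cos\vartheta$. Write $\langle f,g\rangle_T=\frac12\E\int f(u)g(u+W)\,du$ and $\|f\|^2=\langle f,f\rangle_0$. Then
\[
\kappa(T)=\langle q,p\rangle_T-3\langle d,d\rangle_T-G(T),
\]
where
\[
G(T)=\int_{r_0}^1\frac{3r}{1-r^2}\langle f_r,f_r\rangle_T\,dr+\int_0^1m(w)\langle g_w,g_w\rangle_T\,dw .
\]

\noindent\emph{The first term.}
Let $U,U'$ be independent of each other and of $W$, with densities $q/2$ and $p/2$. Then $\E U^2=1/15$, so
\begin{equation}\label{eq:qp1}
\langle q,p\rangle_T=\E\,p(U+W)\ge\tfrac32\bigl(1-\tfrac1{15}-2T^2\bigr)=\tfrac75-3T^2 .
\end{equation}
The density of $W$ on $(-2T,2T)$ is $\pi^{-1}(4T^2-t^2)^{-1/2}\ge1/(2\pi T)$. Also $\Pr(|U-U'|\ge1)\le\frac34\E U^2=\frac1{20}$. Hence
\begin{equation}\label{eq:qp2}
\pi T\langle q,p\rangle_T\ge0.95\qquad(T\ge\tfrac12).
\end{equation}

\noindent\emph{The second term.}
For $0\le t\le1$, integration gives
\[
k(t):=\frac12\int d(u)d(u+2t)\,du=\frac15-t+2t^3-\frac65t^5 .
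\]
The function $k$ is even and vanishes for $|t|\ge1$. For $T\le1$ we obtain
\begin{equation}\label{eq:h}
\pi\langle d,d\rangle_T=h(T):=\frac\pi5-2T+\frac83T^3-\frac{32}{25}T^5 .
\end{equation}
On $[\frac12,1]$ the maximum of $h$ is at $T^2=(5+\sqrt5)/8$, and it equals $0.0242\ldots$. For $T\ge1$,
\[
\pi T\langle d,d\rangle_T=\int_{-1}^1k(t)\,(1-t^2/T^2)^{-1/2}dt .
\]
The odd moments of $d$ vanish, and $\int_0^1u^{2n}d(u)\,du=2n/((2n+1)(2n+3))\ge0$. So all even moments of $k$ are nonnegative. Expanding the square root shows that the last display is nonincreasing in $T$. Thus
\begin{equation}\label{eq:dd}
\pi T\langle d,d\rangle_T\le0.025\qquad(T\ge\tfrac12).
\end{equation}

\noindent\emph{The third term.}
Put $\omega=\|q\|^2=6\sqrt3/5$. We have $\|d\|^2=\frac15$, $\langle d,q\rangle_0=-\frac25$ and $\int_r^1d(u)\,du=\frac12r(1-r^2)$. Since $q$ vanishes for $|u|\ge r_0$,
\[
\|f_r\|^2=\bigl(\tfrac95-3r\bigr)(1-r^2)^2-\tfrac{12}5(1-r)(1-r^2)+(1-r)+\omega(1-r)^2 .
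\]
Therefore
\begin{align*}
\int_{r_0}^1\frac{3r\|f_r\|^2}{1-r^2}\,dr
&=\int_{r_0}^1\Bigl(9r^4-\frac{27}5r^3-\frac95r^2-\frac95r+3r\,\frac{1+\omega(1-r)}{1+r}\Bigr)dr\\
&=-\frac35-\omega+3(1+2\omega)\Bigl(1-\frac1{\sqrt3}-\ln(3-\sqrt3)\Bigr)\\
&=0.187\ldots<0.19 .
\end{align*}
Also $\|g_w\|^2=w+\omega w^2$. Since $\langle f,f\rangle_T\le\|f\|^2$, formula \eqref{eq:mmoments} gives
\begin{equation}\label{eq:G1}
G(T)\le0.19+\frac13+\frac\omega{12}<0.70 .
\end{equation}

We also need a bound that decays with $T$. If $f$ vanishes outside a set $\Omega$, then $2f(u)f(v)\le f(u)^2+f(v)^2$ gives
\[
\langle f,f\rangle_T\le\|f\|^2\sup_{u\in\Omega}\Pr(u+W\in\Omega).
\]
An interval of length $\ell$ containing $0$ has $W$-probability at most $\ell/(4T)$, because $\arcsin t\le\pi t/2$ on $[0,1]$. Hence
\[
2T\langle f_r,f_r\rangle_T\le\|f_r\|^2,\qquad 2T\langle q,q\rangle_T\le r_0\omega=\tfrac65 .
\]
Now consider an interval of length $w$ inside $[0,2+2w]$. Its $W$-probability is at most $\frac12\sqrt{w/(2T)}$, because $\arccos(1-t)\le\frac\pi2\sqrt t$ on $[0,1]$. For $T\ge1+w$, the product of $T$ and this probability is nonincreasing in $T$. So for all $T$, the probability multiplied by $2T$ is at most
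\[
\sqrt{w(1+w)/2}\le(1+3w)/4 .
\]
Apply these two interval bounds to the two components of $\Omega=\{1<|u|\le1+w\}$. We get $2T\langle\one_\Omega,\one_\Omega\rangle_T\le w\bigl(\frac w2+\frac{1+3w}4\bigr)$. The cross term in $\langle g_w,g_w\rangle_T$ is nonpositive, so
\[
2T\langle g_w,g_w\rangle_T\le\tfrac65w^2+\tfrac14(w+5w^2).
\]
By \eqref{eq:mmoments},
\begin{equation}\label{eq:G2}
\pi T\,G(T)\le\frac\pi2\Bigl(0.19+\frac1{10}+\frac3{16}\Bigr)<0.755 .
\end{equation}

\noindent\emph{Combining the terms.}
On $[0,\frac12]$ the function $\frac75-3T^2-\frac3\pi h(T)$ is concave, with end values $0.8$ and $0.724\ldots$. So \eqref{eq:qp1}, \eqref{eq:h} and \eqref{eq:G1} give $\kappa(T)\ge0.02$ there. For $T\ge\frac12$, the bounds \eqref{eq:qp2}, \eqref{eq:dd} and \eqref{eq:G2} give $\pi T\kappa(T)\ge0.12$. Each bound implies the claim on its range.
\end{proof}

\subsection{Averaging over the Sphere}

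Put $\gamma_M=c_{M-1}/c_M=(M-2)/(2\pi c_M^2)\le1$.

\begin{lemma}\label{lem:sphere}
There are absolute constants $\eta_0,B>0$ and $0<c\le\frac12$ with the following property. Let $M\ge3$, $\delta>0$ and $\eta=2c_M\delta\le\eta_0$. Let $a,b\in\mR^M$ be unit vectors, and put $s=\sqrt{1-\langle a,b\rangle^2}$. If $x$ is uniform on the sphere, then
\[
\E\,\Phi\Bigl(\frac{\langle x,a\rangle}\delta,\frac{\langle x,b\rangle}\delta\Bigr)\ge\frac{\gamma_M\eta^2}{\sqrt{s^2+B^2\eta^2}}+c\,\eta\,\one_{s\le2\eta}.
\]
\end{lemma}

\begin{proof}
The functions in \eqref{eq:Phi} have supremum norm and total variation $O(1)$. Moreover $f_{1-w}$ and $g_w$ have $L^1$ norm $O(w)$, and they enter with weight $O(1/w)$. It follows that
\begin{equation}\label{eq:reg1}
\int\sup_v|\Phi(u,v)|\,du=O(1),\qquad \iint\Phi(u,v)\,du\,dv=4 .
\end{equation}
For the same reasons, for every $t\in\mR$ and $0<\epsilon<1$,
\begin{multline}\label{eq:reg2}
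\int\sup_{|t'-t|\le\epsilon}|\Phi(u,u+t')-\Phi(u,u+t)|\,du\\
=O\Bigl(\epsilon+\int_0^1\min\{w,\epsilon\}\frac{dw}w\Bigr)=O(\sqrt\epsilon).
\end{multline}
Put $u=\langle x,a\rangle/\delta$ and $v=\langle x,b\rangle/\delta$. As $\Phi$ is even in each variable, we may take $\langle a,b\rangle=\cos\theta\ge0$. By \eqref{eq:cM}, $M\delta^2\le5\eta^2$.

\medskip\noindent\emph{Case $s>L\eta$, where $L\ge2$ is a large absolute constant.}
On $[-2,2]^2$ the joint density of $(u,v)$ is
\[
\frac{(M-2)\delta^2}{2\pi s}\Bigl(1-\frac{\delta^2(u^2+v^2-2uv\cos\theta)}{s^2}\Bigr)^{\frac{M-4}2}
=\frac{\gamma_M\eta^2}{4s}\Bigl(1+O\Bigl(\frac{\eta^2}{s^2}\Bigr)\Bigr).
\]
By \eqref{eq:reg1}, $\E\Phi\ge\gamma_M\eta^2s^{-1}(1-C_1\eta^2/s^2)$, where $C_1$ is absolute and does not depend on $L$ once $L$ is large. Fix $L$ with $L^2\ge2C_1$. For $0\le z\le\frac12$ we have $1-z\ge(1+6z)^{-1/2}$. So the claim holds if $B^2\ge6C_1$.

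\medskip\noindent\emph{Case $s\le L\eta$.}
Write $b=a\cos\theta+se$, where $e\perp a$ is a unit vector. Also write $x=\delta u\,a+\sqrt{1-\delta^2u^2}\,x'$. Here $x'$ is uniform on the unit sphere of $a^\perp$ and independent of $u$.

Because $M\ge3$, the space $a^\perp$ contains a plane through $e$. Let $\xi$ be the length of the projection of $x'$ on that plane. Then $\langle x',e\rangle=\xi\cos\vartheta$, where $\vartheta$ is uniform and independent of $\xi$, and $\E\xi^2=2/(M-1)$. With $T=\xi s/(2\delta)$ we have, for $|u|\le2$,
\[
v=u\cos\theta+2T\cos\vartheta\,\sqrt{1-\delta^2u^2},\qquad
|v-u-2T\cos\vartheta|\le2s^2+4\delta s=O(\eta^2).
\]
The density of $u$ on $[-2,2]$ is $\frac\eta2(1+O(\eta^2))$. So \eqref{eq:reg1} and \eqref{eq:reg2} give
\[
\E\Phi(u,v)=\eta\bigl(\E\kappa(T)+O(\eta)\bigr).
\]
By \eqref{eq:cM}, $\E T\le Lc_M\sqrt{2/(M-1)}\le L$. Lemma~\ref{lem:circle} and Jensen's inequality give $\E\kappa(T)\ge1/(50(1+L))$. Set $c=1/(200(1+L))$. For small $\eta_0$ we then have $\E\Phi\ge2c\eta$, and the claim holds if $B\ge1/c$.
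\end{proof}

\section{Optimal Placement}\label{sec:optimal}

\subsection{$M\ge3$, Arbitrary Designs}

Let $s_{ij}=\sqrt{1-\langle a_i,a_j\rangle^2}$. We measure the clustering of a design by
\[
\bar n(A)=\frac1N\,\#\{(i,j):s_{ij}\le K/N\}.
\]
This is the average number of columns nearly parallel to a given column, counting the column itself.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c>0$ such that, for all $3\le M\le K\le N$ and every $A\in\mR^{M\times N}$ with unit columns,
\[
\sigma(A)\le\sigma_0\Bigl(1+C\frac KN-c\min\Bigl\{1,\frac{\bar n(A)}K\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $\eta_0,B,c$ from Lemma~\ref{lem:sphere}. Put $\rho=K/N$ and $\rho_0=\min\{\eta_0/2,\,1/(4\pi B)\}$. Taking traces gives $\sigma(A)^2\le K/M$, so $\sigma(A)/\sigma_0\le2/\rho$ by \eqref{eq:cM}. This settles the case $\rho>\rho_0$ if $C\ge2/\rho_0^2$. The claim is also immediate if $\sigma(A)<\sigma_0/2$.

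Assume then that $\rho\le\rho_0$ and that $\beta=\min\{\sigma(A)/\sigma_0,2\}$ is at least $\frac12$. Set $\eta=\beta\rho$ and $\delta=\eta/(2c_M)$. Then $K\delta^2/3=\beta^2\sigma_0^2\le\sigma(A)^2$. By \eqref{eq:sigma}, Lemma~\ref{lem:pointwise} applies to $u_i=\langle x,a_i\rangle/\delta$ for every unit vector $x$.

Average its conclusion over $x$. The density of $u_i$ is at most $\eta/2$, so the right side has mean at most $N\eta/K=\beta$. Apply Lemma~\ref{lem:sphere} to the left side, note that $\rho\le2\eta$, and divide by $\beta$. With $\epsilon=B\eta$, the result is
\begin{equation}\label{eq:master}
\beta\gamma_M\mathcal E+c\,\frac{\bar n(A)}K\le1,\qquad
\mathcal E=\frac1{N^2}\sum_{i,j}\frac1{\sqrt{s_{ij}^2+\epsilon^2}} .
\end{equation}

We bound $\mathcal E$ by the tensor argument of Welch and Sidel'nikov \cite{Welch,Sid}. Let $a,a'$ be independent uniform unit vectors, and let $s^2=1-\langle a,a'\rangle^2$. By rotation invariance,
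\[
e_n:=\Bigl\|\frac1N\sum_ia_i^{\otimes2n}-\E a^{\otimes2n}\Bigr\|^2=\frac1{N^2}\sum_{i,j}\langle a_i,a_j\rangle^{2n}-\E\langle a,a'\rangle^{2n}.
\]
Expanding $(1+\epsilon^2-t^2)^{-1/2}$ in powers of $t^2$ gives
\begin{equation}\label{eq:energy}
\mathcal E=\E\frac1{\sqrt{s^2+\epsilon^2}}+\sum_{n\ge1}\binom{2n}n\frac{e_n}{4^n(1+\epsilon^2)^{n+1/2}} .
\end{equation}
The density of $\langle a,a'\rangle$ gives $\E s^{-1}=c_M/c_{M-1}=1/\gamma_M$. The function $s^{-1}-(s^2+\epsilon^2)^{-1/2}$ decreases in $s$, and $s$ increases stochastically with $M$. So its mean is largest for $M=3$, and
\begin{equation}\label{eq:cutoff}
\frac1{\gamma_M}-\E\frac1{\sqrt{s^2+\epsilon^2}}\le\int_0^{\pi/2}\Bigl(1-\frac{\sin\theta}{\sqrt{\sin^2\theta+\epsilon^2}}\Bigr)d\theta\le\frac{\pi\epsilon}2 .
\end{equation}
The last step uses $\sin\theta\ge2\theta/\pi$.

Since $e_n\ge0$, we get $\gamma_M\mathcal E\ge1-\pi B\rho$. Then \eqref{eq:master} yields
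\[
\beta\le1+2\pi B\rho-c\,\bar n(A)/K .
\]
The right side is less than $2$, so $\beta=\sigma(A)/\sigma_0$.
\end{proof}

\subsection{$M\ge3$, Uniformly Spread Designs}

The matching lower bound is a standard sampling argument.

\begin{theorem}\label{thm:lower}
Let $3\le M\le K\le N/2$ and $0<\epsilon<1$. Suppose that, for every unit vector $x$ and every $r\in[0,1]$,
\begin{equation}\label{eq:slabs}
\#\Bigl\{i:|\langle x,a_i\rangle|\le\frac{rK}{2c_MN}\Bigr\}\le(r+\epsilon)K .
\end{equation}
Then $\sigma(A)\ge(1-\epsilon)^{3/2}\sigma_0$. There is an absolute constant $C'$ such that, if $K\ge C'\epsilon^{-2}M\log(N/K)$, independent uniform columns satisfy \eqref{eq:slabs} with probability at least $1-(K/N)^M$.
\end{theorem}

\begin{proof}
Let $\delta=K/(2c_MN)$, and let $n(r)$ be the count in \eqref{eq:slabs}. The sum of the $K$ smallest $\langle x,a_i\rangle^2$ is
\[
\delta^2\int_0^\infty2r\,(K-n(r))_+\,dr\ge K\delta^2\int_0^{1-\epsilon}2r(1-\epsilon-r)\,dr=(1-\epsilon)^3\sigma_0^2 .
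\]

For the second claim we use the relative approximation theorem \cite{LLS,HS}. Let $\mu$ be a probability measure, let $0<\rho\le\frac12$, and consider a class of sets of VC dimension $\nu$. The theorem says that if
\[
N\ge C''\epsilon^{-2}\rho^{-1}\bigl(\nu\log(1/\rho)+\log(1/\zeta)\bigr)
\]
with $C''$ absolute, then with probability at least $1-\zeta$ the empirical measure $\hat\mu$ of $N$ independent samples satisfies $|\hat\mu(\Omega)-\mu(\Omega)|\le\epsilon\max\{\mu(\Omega),\rho\}$ for every $\Omega$ in the class.

Slabs are intersections of two half-spaces, so they have VC dimension $O(M)$. Take $\rho=K/N$ and $\zeta=\rho^M$. The slab in \eqref{eq:slabs} has uniform measure at most $r\rho$, and the claim follows.
\end{proof}

The two bounds determine the optimum.

\begin{theorem}\label{thm:main}
Let $M\ge3$, $K$ and $N$ vary so that $K/N\to0$ and $K/(M\log(N/K))\to\infty$. Then
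\[
\sigma^*(M,N,K)=(1+o(1))\sqrt{\frac\pi{12}}\;\frac{\Gamma(\frac{M-1}2)}{\Gamma(\frac M2)}\;\frac{K^{3/2}}N ,
\]
and independent uniform columns achieve $(1-o(1))\sigma^*$ with probability tending to one. Every sequence of designs with $\sigma(A)=(1-o(1))\sigma^*$ has $\bar n(A)=o(K)$. If $M$ is fixed, the empirical distribution of the points $\pm a_i$ of such a sequence converges weakly to the uniform distribution on the sphere.
\end{theorem}

\begin{proof}
All claims but the last follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the last, we have $\beta\to1$ and $\epsilon\to0$ in \eqref{eq:master}. Then \eqref{eq:energy} and \eqref{eq:cutoff} force $e_n\to0$ for each $n$. So the even moments of the points $\pm a_i$ converge to those of the uniform distribution. Their odd moments vanish, and polynomials are dense in the continuous functions on the sphere.
\end{proof}

\subsection{$M=2$ Is an Exception}

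The hypothesis $M\ge3$ cannot be dropped. To see this, it suffices to repeat every column of the design of \cite{AXD}.

\begin{theorem}\label{thm:plane}
Let $M=2$, $K=3j$ and $N=2jn$. Let $A$ consist of unit vectors along $n$ equally spaced lines, each used $2j$ times. As $n\to\infty$, uniformly in $j$, we have $\sigma(A)/\sigma_0\to\sqrt{32/27}$.
\end{theorem}

\begin{proof}
For any $x$, the $K$ smallest values of $\langle x,a_i\rangle^2$ are given by $2j$ columns on one line and $j$ columns on an adjacent line. So $\sigma(A)^2/j$ is the smaller eigenvalue of a matrix with trace $3$ and determinant $2\sin^2(\pi/n)$. This is asymptotic to $2\pi^2/(3n^2)$. Since $c_2=1/\pi$, we have $\sigma_0^2/j=9\pi^2/(16n^2)$.
\end{proof}

\section{Numerical Values}\label{sec:values}

In the range of Theorem~\ref{thm:main}, the least worst-case noise amplification $1/\sigma^*$ is asymptotic to $2\sqrt3\,c_M\,N/K^{3/2}$. Evaluating the closed form gives the following coefficients.
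\begin{center}
\begin{tabular}{c|cccc}
$M$ & $3$ & $4$ & $5$ & $M\to\infty$\\\hline
$2\sqrt3\,c_M$ & $1.732$ & $2.205$ & $2.598$ & $\sim\sqrt{6M/\pi}$
\end{tabular}
\end{center}
In the plane, groups of $2K/3$ parallel columns improve on $\sigma_0$ by about $8.9\%$ as $K/N\to0$. In any higher dimension, Theorem~\ref{thm:upper} shows that groups of this size fall short of $\sigma_0$ by a fixed proportion in the same limit, however they are arranged.

\section{Conclusion and Future Work}

For $M\ge3$, no sensing matrix exceeds the benchmark $\sigma_0$ by more than a factor $1+O(K/N)$. Uniformly spread columns reach $\sigma_0$ asymptotically when $M\log(N/K)\ll K\ll N$. The proof uses the circle of signal directions orthogonal to a column, which exists exactly when $M\ge3$.

These results are asymptotic. We have not optimized $C$, and we do not identify exact optimizers for given $N$ and $K$. For $K=O(M\log(N/K))$, Theorem~\ref{thm:upper} still holds, but we do not claim that it is sharp. For $M=3$ and bounded $K$, the question is a spherical form of the Motzkin--Schmidt strip problem \cite{MS}. Finally, for $M\ge3$ minimizing the worst condition number differs from maximizing the worst least singular value, and we leave its sharp constant open.

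\end{document}
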